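# Tight Inapproximability of the Sensing Range Needed by a Nonlinear Connectivity Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boskos and Dimarogonas gave a linear and a nonlinear decentralized feedback that keep all $M$ links of a fixed network of single integrators within sensing range. For the nonlinear feedback, their condition asks that the range exceed the bound on the initial link lengths by a factor of order $M^{1/3}$, whatever the graph. We prove that, for every $\varepsilon\in(0,1/6)$ and in every space dimension, it is NP-hard to distinguish graphs on which a factor $M^{\varepsilon}$ suffices from graphs on which a factor $M^{1/3-\varepsilon}$ is needed. Hence, unless P = NP, no polynomial time sufficient condition has a better approximation exponent than counting the edges. The construction, which uses graphs of unbounded degree, also gives networks on which the linear feedback needs a factor $O(\ln M)$ and the nonlinear one a factor of order $M^{1/3}$.

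## 1. Introduction

Mobile agents can cooperate only while they are able to sense each other, and many coordination schemes therefore include a mechanism for preserving the links of the network [12]. A standard one lets each agent descend a sum of edge potentials. The total energy then bounds the length of every link [7]. Other designs act on the algebraic connectivity [6] or use barrier potentials [10].

Boskos and Dimarogonas [3] extended the energy argument to bounded feedback with additional free inputs, and later to agents confined to smooth convex domains [4]. Let the graph have $M$ edges, let $R$ be the sensing range, and let neighbors start at distance at most $\tilde R$. By [3, Corollary 3.2], their linear law preserves all links if $R/\tilde R\ge\sqrt M$, and their nonlinear law does so if $R/\tilde R\ge((3M-1)/2)^{1/3}$. These conditions allow for the whole initial energy to collect in one edge, and they use nothing about the graph except $M$. One would expect to do much better by examining the graph at hand.

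We show that this expectation is correct for the linear law and, unless P = NP, wrong for the nonlinear one. For the linear law, the smallest safe ratio $R/\tilde R$ can be approximated by linear programming. For the nonlinear law, it is NP-hard to approximate within a factor $M^{1/3-\varepsilon}$, while the condition of [3] is always within a factor $(3M/2)^{1/3}$. This holds in every dimension, both without inputs and with inputs of the size allowed in [3]. We also show, without any complexity assumption, that the nonlinear law can need a range larger than the linear one by a factor of order $M^{1/3}/\ln M$, although it pulls at least as hard at every distance. As in [3], the graph is prescribed and all its links must be kept. Our graphs have unbounded degree.

Ahmadi, Majumdar and Tedrake [1] proved NP-hardness of invariance and collision avoidance for polynomial vector fields, and [2] gives hardness and inapproximability results for the transient peaks of general stable matrices. In those works the instance is encoded in the coefficients of the system. The closest analogue of our dichotomy that we know concerns static flows in gas networks: feasibility for all admissible loads is decidable in polynomial time for a linear flow law [9] and is coNP-hard for a nonlinear one [11]. In our problem the feedback is fixed, the instance is only an unweighted graph, and the approximation exponent is determined exactly.

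The reduction uses the classical principle of the Wheatstone bridge. We build a network of masses and springs in which two nodes that start together stay together, unless the initial state encodes a large independent set. We then realize each spring by about $\ell$ layers of $\ell$ agents. Such a wire has about $\ell^3$ edges and transmits a force of order $\ell^2$, which can stretch a single edge between the two nodes to length of order $\ell$. It has only about $\ell^2$ agents, so its own initial shape hardly displaces a node made of $\ell^3$ agents.

Section 2 fixes the notation and the problem. Section 3 shows that unweighted graphs simulate spring networks, uniformly over all admissible initial states and all times. Section 4 contains the reduction and the main results, and Section 5 concludes. Some elementary facts are proved in the Appendix.

## 2. Preliminaries and Notation

### 2.1. Notation

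The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The graph $\mathcal G=(\mathcal N,\mathcal E)$ is simple and connected, with $N\ge2$ agents, $M$ edges, neighbor sets $\mathcal N_i$ and Laplacian $L$. The eigenvalues of $L$ satisfy $0=\lambda_1<N^{-2}\le\lambda_2\le\dots\le\lambda_N\le N$. For $x=(x_1,\dots,x_N)\in\mathbb R^{Nn}$ we put $|\Delta x|^2:=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|^2$. The *mean* of a set of agents is the average of their positions. Absolute constants do not depend on the dimension $n$.

### 2.2. Problem Statement

We take $\tilde R$ as the unit of length. The closed loop system of [3] is then

$$\dot x_i=\sum_{j\in\mathcal N_i}F(x_j-x_i)+v_i,\qquad F(z):=r(|z|)z,\qquad x_i\in\mathbb R^n,\tag{2.1}$$

with one of the gains

$$\textbf{(L)}\quad r(s)=1,\qquad\qquad\textbf{(NL)}\quad r(s)=\max\{1,s\}.$$

A state is *admissible* if all edges have length at most $1$, and a solution is admissible if its initial state is. For $\delta\ge0$, define

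$$\rho^{\delta}(\mathcal G):=\sup\{|x_i(t)-x_j(t)|:\ \{i,j\}\in\mathcal E,\ t\ge0\},$$

where the supremum also runs over all admissible solutions with measurable inputs $|v_i|\le\delta$. We write $\rho:=\rho^0$ and indicate the gain by a subscript.

All links are guaranteed to stay within range exactly when $R/\tilde R\ge\rho^\delta(\mathcal G)$. In [3] the gain (NL) is held constant beyond $R$. This does not affect the criterion, since the two systems agree until an edge becomes longer than $R$. The result of [3] reads

$$1\le\rho^{\delta}_{L}\le\sqrt M,\qquad 1\le\rho^{\delta}_{NL}\le\Big(\frac{3M-1}{2}\Big)^{1/3}\qquad\text{for }\delta\le\frac1K,\tag{2.2}$$

where $K:=2\sqrt{N(N-1)\lambda_N}/\lambda_2^2$ and the lower bounds are trivial. We ask how closely $\rho^\delta$ can be bounded by an efficient algorithm that is given $\mathcal G$.

### 2.3. Spring Networks

A *spring network* $\mathcal S$ is a connected loopless multigraph with two distinguished nodes $A\ne B$. Each node $u$ has a positive integer mass $m_u$. Each edge $e$, called a *wire*, has a positive integer length $\theta_e$. The *size* of $\mathcal S$ is $Q:=\sum_um_u+\sum_e\theta_e$, and its dynamics are

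$$m_u\dot Y_u=\sum_{e=\{u,w\}}F\Big(\frac{Y_w-Y_u}{\theta_e}\Big),\qquad Y_u\in\mathbb R^n.\tag{2.3}$$

A solution is *admissible* if $|Y_u(0)-Y_w(0)|\le\theta_e$ for every wire $e=\{u,w\}$. For a given gain and dimension, we call $\mathcal S$

- *balanced* if $|Y_A-Y_B|$ is nonincreasing along every admissible solution;
- *unbalanced* if some admissible solution with $Y_A(0)=Y_B(0)$ reaches $|Y_A-Y_B|\ge1$.

The following facts hold for both gains. Facts II–IV concern zero inputs.

**Fact I.** We have $\langle F(z)-F(z'),z-z'\rangle\ge|z-z'|^2$. On $\{|z|\le s\}$, the map $F$ has Lipschitz constant $2r(s)$.

**Fact II.** In (2.1) and (2.3), all positions remain in the convex hull of the initial positions.

**Fact III.** If agents $i$ and $j$ have the same set of $d$ neighbors, then $|x_i(t)-x_j(t)|\le2e^{-dt}$ along admissible solutions of (2.1).

**Fact IV.** Admissible solutions of (2.1) satisfy, for all $t>0$,

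$$|\Delta x(t)|^2\le M,\qquad|\dot x(t)|^2\le\frac M{2t},\qquad\int_t^\infty|\Delta\dot x|^2\le\frac M{4t}.$$

**Fact V.** If $\delta\le1/K$, then $\rho\le\rho^\delta\le\rho+1$.

In view of Fact V, inputs are zero from now on unless stated otherwise.

## 3. Realization Analysis

Given a spring network $\mathcal S$ and an integer $\ell\ge2$, we build a graph $\mathcal G(\mathcal S,\ell)$ from disjoint *classes* of agents. There are no edges inside a class. To *join* two classes means to add all edges between them.

- Each node $u$ becomes a *block* of four classes: a *reservoir* of $m_u\ell^3$ agents, a single *hub* $h_u$, a *buffer* of $\ell^2$ agents and a *port* of $\ell$ agents. Consecutive classes in this list are joined.
- Each wire $e=\{u,w\}$ becomes a sequence of *layers* $0,1,\dots,\theta_e\ell$ of $\ell$ agents each, with consecutive layers joined. The first and last layers are the ports of $u$ and $w$. The interior layers are new classes.
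- One *test edge* joins $h_A$ and $h_B$.

Counting edges gives

$$\ell^3\le M\le3Q\ell^3.\tag{3.1}$$

**Proposition 3.1.** *There is an absolute constant $C_0$ such that the following holds for both gains, every $n$ and every $\ell\ge Q^{C_0}$. Let $x$ be an admissible solution on $\mathcal G(\mathcal S,\ell)$. Let $Y$ solve (2.3), with $\ell Y_u(0)$ equal to the initial mean of the port of $u$. Then $Y$ is admissible, and:*

*(a) Every edge other than the test edge has length at most $Q^{C_0}$ at all times.*

*(b) With $\zeta:=x_{h_A}-x_{h_B}$ and $\sigma(t):=\max_{[0,t]}|\zeta|$, we have for all $t\ge0$*

$$\big|\zeta(t)-\ell\,(Y_A-Y_B)(t/\ell^2)\big|\le Q^{C_0}\Big(\ln\ell+\frac{\sigma(t)^2}{\ell}\Big).\tag{3.2}$$

*Proof.* In this proof, $f\lesssim g$ means that $f\le Q^Cg$ for an absolute constant $C$, and $O(g)$ is a quantity of norm $\lesssim g$. "Large $\ell$" means that $\ell$ exceeds a suitable absolute power of $Q$.

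The means of consecutive layers start at distance at most $1$, so $Y$ is admissible. By Fact II, all distances between agents remain $\lesssim\ell$. In particular, the force in the test edge is $O(\ell^2)$. By Fact III, each agent is within $2e^{-t}$ of the mean of its class. For buffers, ports and layers this improves to $2e^{-\ell t}$. We proceed in four steps.

**Step 1: Estimates inside a block.**

Two edges between the same pair of classes differ in length by at most $4$. Each block has at least $\ell^3$ reservoir–hub edges and $\ell^3$ buffer–port edges. Since $|\Delta x|^2\le3Q\ell^3$, all these edges have length at most $4+\sqrt{3Q}$ at all times.

Let $\eta_u$ be the mean of the union of the reservoir and the hub of $u$, and let $\beta_u$ be the mean of the union of its buffer and its port. Every agent in either union is then within $O(1)$ of the corresponding mean.

We claim that *if all wire edges have length $\lesssim1$ on $[0,T]$*, then on $[0,T]$ the hub–buffer edges have length $\lesssim1$, and

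$$|\dot\beta_u|\lesssim1,\qquad|x_i-\beta_u|\le10e^{-\ell t}+O(1/\ell)\quad\text{for }i\text{ in the port of }u.\tag{3.3}$$

We use the following consequence of $r\ge1$:

$$|z-d|\le|d|/2\ \Longrightarrow\ \langle F(z),d\rangle\ge|d|^2/2.\tag{3.4}$$

First let $d:=\beta_u-\eta_u$, so that $|d(0)|\le3$. Each of the $\ell^2$ vectors $z$ from the hub to a buffer agent equals $d+O(1)$, and

$$\dot d=-\Big(\frac1{\ell^2+\ell}+\frac1{m_u\ell^3+1}\Big)\sum_zF(z)+O(1).$$

By (3.4), $\frac d{dt}|d|\le-|d|/4+O(1)$ whenever $|d|$ exceeds a threshold that is $\lesssim1$. Hence $|d|\lesssim1$, which bounds the hub–buffer edges. The total external force on the buffer and the port is now $O(\ell^2)$, so $|\dot\beta_u|\lesssim1$.

Next let $d$ be the port mean minus the buffer mean, so that $|d(0)|\le1$. Each of the $\ell^3$ vectors $z$ from a buffer agent to a port agent is within $4e^{-\ell t}$ of $d$, and

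$$\dot d=-(\ell^{-1}+\ell^{-2})\sum_zF(z)+O(\ell).$$

By (3.4), there is $c\lesssim1$ such that $\frac d{dt}|d|\le-\ell^2|d|/2+c\ell$ whenever $|d|\ge8e^{-\ell t}$. At a time when $|d|=8e^{-\ell t}+2c/\ell$, this derivative is at most $-4\ell^2e^{-\ell t}<-8\ell e^{-\ell t}$. Therefore $|d|\le8e^{-\ell t}+2c/\ell$ on $[0,T]$. Since $\beta_u$ lies on the segment between the two means, (3.3) follows.

**Step 2: The wires during the initial transient.**

Consider a wire $e=\{u,w\}$ and put $J:=\theta_e\ell$. For $0<s<J$, let $y_s$ be the mean of layer $s$, and put $y_0:=\beta_u$, $y_J:=\beta_w$. For $1\le s\le J$, define

$$z_s:=y_s-y_{s-1},\qquad f_s:=|F(z_s)|.$$

Then $|z_s(0)|\le2$ and $f_s(0)\le4$. For a sequence $g_1,\dots,g_J$, let $(\partial^2g)_s$ be the sum of $g_{s'}-g_s$ over $s'\in\{s-1,s+1\}\cap[1,J]$. Put $\Gamma:=\{1,2,J-1,J\}$.

We construct a barrier with parameters $\Lambda\in[10,\ell/4]$ and $\kappa>0$, where $\kappa$ will be an absolute constant. Define

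$$g(s):=\max\{0,1-s/\Lambda\}^2\ \ (s\ge2),\qquad g(1):=g(2)+\frac1{2\Lambda},\qquad\omega_s:=g(s)+g(J+1-s).$$

Using $g(3)-g(2)=-2/\Lambda+5/\Lambda^2$, we obtain

$$0\le\omega_s\le1,\qquad(\partial^2\omega)_s\le-\frac1{2\Lambda}\ \ (s\in\Gamma),\qquad(\partial^2\omega)_s\le\frac4{\Lambda^2}\ \ (s\notin\Gamma).\tag{3.5}$$

Also put

$$t_1:=\Lambda^2/\ell,\qquad\Psi(t):=5\exp\big(\kappa(1-e^{-\ell t}+\ell t/\Lambda^2)\big),$$

so that $5\le\Psi\le5e^{2\kappa}$ on $[0,t_1]$. We claim that, for suitable $\kappa$ and $\Lambda$,

$$f_s(t)<\Psi(t)+\omega_s\qquad\text{for all wires, all }s\text{ and all }t\in[0,t_1].\tag{3.6}$$

Below, $C$ and $C'$ are absolute constants independent of $\kappa$ and $\Lambda$. The numbers $c_1,c_2\lesssim1$ may depend on $\kappa$, but not on $\Lambda$.

Suppose that (3.6) first fails at time $T\le t_1$. On $[0,T]$ all wire edges have length $\lesssim1$, so (3.3) applies. Each edge vector from layer $s-1$ to layer $s$ therefore differs from $z_s$ by at most $20e^{-\ell t}$, plus $c_1/\ell$ if $s\in\{1,J\}$. For $\ell\ge c_1$, this difference is at most $21$. Moreover,

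$$r(|z_s|)^2\le\max\{1,f_s\}\le\Psi+1,$$

so Fact I gives the Lipschitz constant $2(\sqrt{\Psi+1}+21)$ for $F$ on all these vectors. Averaging (2.1) over the interior layers and using the bound on $\dot\beta_u,\dot\beta_w$, we get

$$\big|\dot z_s-\ell\,(\partial^2F(z))_s\big|\le C\sqrt\Psi\,\ell e^{-\ell t}+c_2\mathbf 1_{s\in\Gamma}.\tag{3.7}$$

Now take a wire and an index $s$ with $f_s(T)=\Psi(T)+\omega_s$. Since $F(z_s)$ is a positive multiple of $z_s$, at time $T$ we have

$$\big\langle(\partial^2F(z))_s,\ z_s/|z_s|\big\rangle\le(\partial^2f)_s\le(\partial^2\omega)_s.$$

Choose $\Lambda:=\ell/\max\{4,2c_2\}$, which is at least $10$ for large $\ell$. For $s\in\Gamma$, the negative term in (3.5) then absorbs the last term in (3.7). Thus, in all cases,

$$\frac d{dt}|z_s|\le\frac{4\ell}{\Lambda^2}+C\sqrt\Psi\,\ell e^{-\ell T}\qquad\text{at time }T.$$

Here $|z_s|>1$, and the derivative of $f_s$ with respect to $|z_s|$ lies in $(0,2\sqrt{\Psi+1}]$. Hence

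$$\dot f_s(T)\le C'\Psi(T)\big(\ell e^{-\ell T}+\ell/\Lambda^2\big).$$

For $\kappa:=C'+1$, the right hand side is smaller than $\dot\Psi(T)$. This contradicts the definition of $T$ and proves (3.6).

Consequently, all wire edges have length $\lesssim1$ on $[0,t_1]$, where $\ell\lesssim t_1\le\ell$.

**Step 3: The wires after the transient.**

Let $t\ge t_1$. For large $\ell$, we have $t_1\ge1$ and $e^{-t}\le\ell^{-3}$. Let $S(t)$ be the sum of $|\dot x_i(t)|$ over the agents in all interior layers. There are at most $Q\ell^2$ of them, so Fact IV gives

$$S\lesssim\ell\sqrt{M/t_1}\lesssim\ell^2.\tag{3.8}$$

Fix a wire, and redefine $y_0$ and $y_J$ as the means of its ports, with $z_1$ and $z_J$ changed accordingly. Let $T_s$ be the sum of $F(x_j-x_i)$ over $i$ in layer $s-1$ and $j$ in layer $s$.

The difference $T_{s+1}-T_s$ is the sum of the velocities in layer $s$, so $|T_s-T_{s'}|\le S$ for all $s,s'$. All distances are $\lesssim\ell$, so Facts I and III give

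$$T_s=\ell^2F(z_s)+O(\ell^3e^{-t})=\ell^2F(z_s)+O(1).\tag{3.9}$$

By Fact I, $|z_s-z_{s'}|\le|F(z_s)-F(z_{s'})|\lesssim(S+1)/\ell^2$. Averaging over $s'$ yields

$$z_s=\frac{y_J-y_0}J+O\Big(\frac{S+1}{\ell^2}\Big).\tag{3.10}$$

By (3.8), the right hand side is $O(1)$. Thus the wire edges have length $\lesssim1$ at all times. Step 1 now applies for every $T$, and (a) is proved.

**Step 4: Comparison with the spring network.**

Let $X_u$ be the mean of the block of $u$. By (a), every agent of this block is within $O(1)$ of $X_u$. The block has $m_u\ell^3+O(\ell^2)$ agents and the external force on it is $O(\ell^2)$, so $|\dot X_u|\lesssim1/\ell$. Define $E_u$ by

$$m_u\ell^3\dot X_u=\ell^2\sum_{e=\{u,w\}}F\Big(\frac{X_w-X_u}{\theta_e\ell}\Big)+E_u.\tag{3.11}$$

At all times, $|E_u|\lesssim\ell^2$. The force in the test edge is at most $1+\sigma^2$, so (3.9) and (3.10) give

$$|E_u|\lesssim S+\ell+\sigma^2\qquad\text{for }t\ge t_1.\tag{3.12}$$

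We need a sharper bound on $S$ than (3.8). Put

$$\Sigma:=\sum_{\{i,j\}\in\mathcal E}|\dot x_i-\dot x_j|\le\sqrt M\,|\Delta\dot x|.$$

Apart from the two hubs of the test edge, joined classes share at least $\ell^2$ edges. Summing along a path of classes that avoids the test edge, we see that the mean velocities of any two classes differ by at most $\Sigma/\ell^2$. Since $\dot X_u$ is a convex combination of such mean velocities, each of them is $O(1/\ell+\Sigma/\ell^2)$.

The velocity of an agent $i$ in an interior layer differs from the mean velocity of the preceding layer by at most $\ell^{-1}\sum_j|\dot x_i-\dot x_j|$, where $j$ runs over that layer. Summing over $i$ gives

$$S\lesssim\ell+\Sigma.\tag{3.13}$$

By Fact IV and the Cauchy–Schwarz inequality, $\int_a^{2a}\Sigma\le M/2$ for every $a>0$. A subinterval of $[t_1,\infty)$ of length at most $\ell^2$ is covered by $O(\ln\ell)$ intervals of this form. Combining this with (3.12), (3.13) and $t_1\le\ell$, we find that every interval $I\subset[0,t]$ of length at most $\ell^2$ satisfies

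$$\int_I\sum_u|E_u|\lesssim\ell^3\ln\ell+\ell^2\sigma(t)^2.\tag{3.14}$$

Finally, put $\xi_u(\tau):=X_u(\ell^2\tau)/\ell-Y_u(\tau)$. Let $\bar\xi$ be the mass-weighted mean of the $\xi_u$, and let $\Omega^2:=\sum_um_u|\xi_u-\bar\xi|^2$. Then $\Omega(0)\lesssim1/\ell$. From (2.3), (3.11) and Fact I,

$$\frac12\frac d{d\tau}\Omega^2\le-\sum_{e=\{u,w\}}\frac{|\xi_u-\xi_w|^2}{\theta_e}+\frac\Omega{\ell^2}\sum_u|E_u(\ell^2\tau)|.$$

By the Cauchy–Schwarz inequality along a path, the first sum is at least $Q^{-1}\max_{u,w}|\xi_u-\xi_w|^2\ge\Omega^2/Q^2$. Therefore

$$\Omega(\tau)\le\Omega(0)+\ell^{-2}\int_0^\tau e^{-(\tau-\tau')/Q^2}\sum_u|E_u(\ell^2\tau')|\,d\tau'.$$

Splitting the integral into unit intervals and using (3.14), we obtain

$$\ell\,\Omega(t/\ell^2)\lesssim\ln\ell+\sigma(t)^2/\ell.$$

Since $\zeta=X_A-X_B+O(1)$ and $|\xi_A-\xi_B|\le2\Omega$, this proves (b). ∎

The proposition turns the distinction between balanced and unbalanced networks into a large gap in $\rho$.

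**Corollary 3.2.** *There is an absolute constant $C_1$ such that, for both gains, every $n$ and every $\ell\ge Q^{C_1}$, the graph $\mathcal G=\mathcal G(\mathcal S,\ell)$ satisfies*

$$\rho(\mathcal G)\le Q^{C_1}\ln\ell\ \text{ if }\mathcal S\text{ is balanced},\qquad\rho(\mathcal G)\ge Q^{-C_1}\ell\ \text{ if }\mathcal S\text{ is unbalanced}.$$

*Proof.* **Balanced case.** Take any admissible solution. The ports of $A$ and $B$ are within graph distance $5$, so $\ell|Y_A-Y_B|\le5$ initially, and hence always. By (3.2),

$$\sigma\le5+Q^{C_0}(\ln\ell+\sigma^2/\ell).$$

For large $\ell$, this excludes the value $\sigma=\sqrt\ell$. Since $\sigma$ is continuous and $\sigma(0)\le1$, we have $\sigma<\sqrt\ell$ always. Thus $\sigma\le5+Q^{C_0}(\ln\ell+1)$, and Proposition 3.1(a) bounds the other edges.

**Unbalanced case.** Let $Y$ be a solution as in the definition. Place the whole block of $u$ at $\ell Y_u(0)$, and place the layers of each wire at equally spaced points between its ends. This state is admissible. By (3.2), at some time

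$$\ell\le\sigma+Q^{C_0}(\ln\ell+\sigma^2/\ell).$$

For large $\ell$ we have $Q^{C_0}\ln\ell\le\ell/3$. Hence $\sigma\ge\ell/3$ or $\sigma^2\ge\ell^2/(3Q^{C_0})$. ∎

## 4. Complexity Analysis

We reduce from the NP-complete problem Independent Set [8]. An instance consists of a graph $H$ on $\{1,\dots,\nu\}$, with $\nu\ge4$, and an integer $1\le k\le\nu$. The question is whether the independence number $\alpha(H)$ is at least $k$.

**Proposition 4.1.** *From $(H,k)$ one can construct, in polynomial time, a spring network $\mathcal S$ of size polynomial in $\nu$ such that, in every dimension:*

*(i) for (L), $\mathcal S$ is balanced;*

*(ii) for (NL), $\mathcal S$ is balanced if $\alpha(H)<k$ and unbalanced if $\alpha(H)\ge k$.*

*Proof.* In this proof, $O(g)$ is a quantity of norm at most $\nu^Cg$, with $C$ absolute. We put $\gamma:=\nu^{-C_2}$. The absolute integer $C_2$ is chosen last, sufficiently large, and the exponents $C$ do not depend on it.

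**Step 1: Construction.**

We first allow rational data. A *spring* of length $\theta$ and stiffness $c$ exerts the force $cF_\theta(z)$, where $z$ is the vector between its ends and $F_\theta(z):=\theta F(z/\theta)$. It also imposes the initial constraint $|z|\le\theta$. Note that $F_\theta(z)=z$ for $|z|\le\theta$.

For $1\le i\le\nu$, take nodes $p_i,q_i$ of mass $1$ and nodes $a_i,b_i$ of mass $\gamma^2$. Add three nodes $A,B,Z$ of mass $\gamma^3$. With $\mu:=(3k-2)/\nu$, the springs are as follows.

| Springs | Length | Stiffness |
|---|---|---|
| $p_iq_i$ | $66$ | $\gamma$ |
| $p_ip_j,\ p_iq_j,\ q_ip_j,\ q_iq_j$ for each edge $\{i,j\}$ of $H$ | $33$ | $\gamma^2$ |
| $p_ia_i$ | $25$ | $\gamma^2$ |
| $q_ia_i,\ p_ib_i,\ q_ib_i$ | $200$ | $\gamma^2$ |
| $a_ib_i$ | $\gamma$ | $\gamma^4$ |
| $Aa_i,\ Ba_i,\ Zb_i$ | $200$ | $\gamma^3$ |
| $AZ$ | $\mu$ | $\gamma^4$ |
| $BZ$ | $200$ | $\gamma^4$ |
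| $p_1u$ for each node $u\ne p_1$ | $100$ | $\gamma^4$ |

Each pair $a_i,b_i$ is a bridge that opens when $p_i$ and $q_i$ are far apart. The vector $A-Z$ averages these openings, and the bridge $A,B$ opens when $|A-Z|$ exceeds $\mu$.

To obtain $\mathcal S$, multiply all masses and stiffnesses by $\gamma^{-4}$, which leaves the dynamics unchanged. Then multiply all lengths by $3\nu^2/\gamma$, which multiplies the admissible solutions by the same factor. All data are now integers bounded by a polynomial in $\nu$. Finally, replace each spring of length $\theta$ and stiffness $c$ by $c\theta$ parallel wires of length $\theta$. This gives exactly (2.3). We analyze the system before scaling.

Denote the position of each node by its name. By the last row of the table and Fact II, all distances stay at most $200$. The springs of length $200$ therefore always act linearly. Put

$$z_i:=p_i-q_i,\quad y_i:=p_i-a_i,\quad d_i:=a_i-b_i,\quad D:=A-Z,\quad W:=A-B.$$

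A spring of length $\theta\le200$ exerts a force of at most $200^2c/\theta$. Dividing forces by masses, we get $\dot p_i=O(\gamma)$ and

$$\begin{aligned}
\dot z_i&=-2\gamma F_{66}(z_i)+O(\gamma^2),&\qquad\dot y_i&=z_i-y_i-F_{25}(y_i)+O(\gamma),\\
\dot d_i&=F_{25}(y_i)-y_i-2d_i+O(\gamma),&\dot D&=\textstyle\sum_id_i-\nu D+O(\gamma).
\end{aligned}\tag{4.1}$$

For $W$ we have the exact equation

$$\dot W=-(\nu+\gamma)W-\gamma\big[F_{100}(A-p_1)-F_{100}(B-p_1)\big]-\gamma\big[F_\mu(D)-D\big].\tag{4.2}$$

By Fact I, the first bracket has a nonnegative inner product with $W$. Hence $|W|$ is nonincreasing as long as $F_\mu(D)=D$. This proves (i). From now on the gain is (NL).

**Step 2: The case $\alpha(H)<k$.**

For an admissible solution, let $I:=\{i:|z_i(0)|>47\}$. In any dimension,

$$|z_i|^2+|z_j|^2\le|p_i-p_j|^2+|p_i-q_j|^2+|q_i-p_j|^2+|q_i-q_j|^2,$$

because the right side minus the left side equals $|p_i+q_i-p_j-q_j|^2$. Since $2\cdot47^2>4\cdot33^2$, the set $I$ is independent in $H$.

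By (4.1), $|z_i|$ decreases whenever it is at least $1$. So at all times $|z_i|\le66$, and $|z_i|\le47$ for $i\notin I$. Next, $|y_i(0)|\le25$, and

$$\frac d{d\tau}|y_i|\le|z_i|-|y_i|-\frac{|y_i|^2}{25}+O(\gamma)\qquad\text{whenever }|y_i|\ge25.$$

The function $s+s^2/25$ equals $50$ at $s=25$ and $66$ at $s=30$. It follows that $|y_i|\le25$ for $i\notin I$, and $|y_i|\le30+O(\gamma)$ for $i\in I$.

Accordingly, $|F_{25}(y_i)-y_i|$ is zero in the first case and at most $6+O(\gamma)$ in the second. Since $|d_i(0)|\le\gamma$, we get at all times

$$|d_i|=O(\gamma)\quad(i\notin I),\qquad|d_i|\le3+O(\gamma)\quad(i\in I).\tag{4.3}$$

So far no assumption on $\alpha(H)$ has been used. If $\alpha(H)<k$, then $|I|\le k-1$. Whenever $|D|\ge\mu$, we thus have

$$\frac d{d\tau}|D|\le3(k-1)-(3k-2)+O(\gamma)<0.$$

Since $|D(0)|\le\mu$, it follows that $|D|\le\mu$ always. By (4.2), $\mathcal S$ is balanced.

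**Step 3: The case $\alpha(H)\ge k$.**

Let $I$ be an independent set of exactly $k$ vertices. We place all nodes on one coordinate axis, where they remain. For $i\in I$, put

$$p_i=33,\qquad q_i=-33,\qquad a_i=b_i=8,$$

and put all other nodes at $0$. This state is admissible, and $W(0)=0$.

Consider $0\le\tau\le\nu+1$. For $i\notin I$, (4.3) gives $d_i=O(\gamma)$. For $i\in I$, we have $z_i=66+O(\gamma)$. The map $y\mapsto y+F_{25}(y)$ has slope at least $2$ and equals $66$ at $y=30$. Also, by (4.1),

$$\frac d{d\tau}(y_i+d_i)=z_i-2(y_i+d_i)+O(\gamma).$$

Therefore, for $i\in I$,

$$|y_i-30|\le5e^{-2\tau}+O(\gamma),\qquad|y_i+d_i-33|\le8e^{-2\tau}+O(\gamma),$$

and so $|d_i-3|\le13e^{-2\tau}+O(\gamma)$. Since $\nu\ge4$ and $D(0)=0$, the equation for $D$ gives

$$|D-3k/\nu|\le26e^{-2\tau}+O(\gamma).$$

On $[\nu,\nu+1]$ the right hand side is at most $1/\nu$. On this interval, then, $D\ge\mu+1/\nu$ and

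$$F_\mu(D)-D=D(D-\mu)/\mu\ge1/\nu.$$

The map $F_{100}$ has Lipschitz constant $4$ on $[-200,200]$, so (4.2) yields $\dot W\le(\nu+5)|W|-\gamma/\nu$. Integrating over $[\nu,\nu+1]$, we obtain

$$\max_{[\nu,\nu+1]}|W|\ge\frac\gamma{\nu(\nu+7)}\ge\frac\gamma{3\nu^2}.$$

After scaling, this separation is at least $1$, so $\mathcal S$ is unbalanced. ∎

We can now state the main result.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1/6)$. From $(H,k)$ one can construct, in polynomial time, a simple connected graph $\mathcal G$ with $M$ edges such that, in every dimension $n\ge1$,*

$$\alpha(H)<k\ \Longrightarrow\ \rho_{NL}(\mathcal G)\le M^\varepsilon,\qquad\alpha(H)\ge k\ \Longrightarrow\ \rho_{NL}(\mathcal G)\ge M^{1/3-\varepsilon}.$$

*In both cases $\rho_L(\mathcal G)\le M^\varepsilon$. In particular, it is NP-hard to distinguish the two alternatives for $\rho_{NL}$.*

*Proof.* Take $\mathcal S$ from Proposition 4.1, and let $\mathcal G:=\mathcal G(\mathcal S,\ell)$ with $\ell:=Q^j$. Here $j$ is an integer depending only on $\varepsilon$, chosen so that $j\ge(C_1+1)/\varepsilon$ and $\ln s\le s^\varepsilon$ for all $s\ge2^j$. The construction takes polynomial time, and $Q^{C_1+1}\le\ell^\varepsilon$. By (3.1),

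$$Q^{C_1}\ln\ell\le\ell^{2\varepsilon}\le M^\varepsilon,\qquad Q^{-C_1}\ell\ge Q^{-C_1-1}M^{1/3}\ge M^{1/3-\varepsilon}.$$

The assertions follow from Corollary 3.2 and Proposition 4.1. ∎

By (2.2), the condition of [3] overestimates $\rho_{NL}^\delta$ by a factor of at most $(3M/2)^{1/3}$. The next corollary shows that this exponent is optimal, under the standard complexity assumptions.

**Corollary 4.3.** *Fix $n\ge1$ and $\varepsilon\in(0,1/3)$. Let $\rho^*:=\rho^\delta_{NL}$, for any choice of input bound $0\le\delta=\delta(\mathcal G)\le1/K$.*

*(i) Unless P = NP, no polynomial time algorithm returns, for every $\mathcal G$, a number $R$ with $\rho^*\le R\le M^{1/3-\varepsilon}\rho^*$.*

*(ii) Unless NP = coNP, there is no sound system of certificates for the inequality $\rho^*\le R$, checkable in polynomial time, in which a certificate of polynomial length exists whenever $R\ge M^{1/3-\varepsilon}\rho^*$.*

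*Proof.* By decreasing $\varepsilon$, we may assume that it is rational. Apply Theorem 4.2 with $\varepsilon/4$. Since $M\ge\nu$, for all but finitely many instances we can compute an integer $R_0$ with

$$2M^{1/3-3\varepsilon/4}\le R_0<M^{1/3-\varepsilon/4}.$$

Fact V gives $\rho_{NL}\le\rho^*\le2\rho_{NL}$. Hence $M^{1/3-\varepsilon}\rho^*\le R_0$ if $\alpha(H)<k$, and $\rho^*>R_0$ otherwise.

Comparing the output in (i) with $R_0$ would decide Independent Set. A certificate in (ii) for $R_0$ would exist exactly when $\alpha(H)<k$, which would place Independent Set in coNP. ∎

Part (ii) covers every family of Lyapunov or barrier certificates of polynomial bit length that can be verified in polynomial time, however long it takes to find them.

We finish by comparing the two laws. Although (2.2) favors (NL), as noted in [3, Remark 3.3], the order can be reversed on individual graphs. By (2.2), the reversal below is the largest possible up to the logarithm.

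**Corollary 4.4.** *There are absolute constants $c,C>0$ and connected graphs with $M\to\infty$ such that, in every dimension,*

$$\rho_L\le C\ln M\qquad\text{and}\qquad\rho_{NL}\ge cM^{1/3}.$$

*Proof.* Apply Proposition 4.1 to the edgeless graph on four vertices, with $k=1$. The resulting network has constant size. It is balanced for (L) and unbalanced for (NL). Let $\ell\to\infty$ in Corollary 3.2 and use (3.1). ∎

**Remark 4.5.** The number $\rho_L$ can be computed within an additive error $\eta$ in time polynomial in $N$ and $1/\eta$. Indeed, projecting a solution onto the direction of $x_i(t)-x_j(t)$ shows that, in every dimension,

$$\rho_L=\sup_{t\ge0}\ \max_{\{i,j\}\in\mathcal E}\ \max_f\ \big[(e^{-tL}f)_i-(e^{-tL}f)_j\big],$$

where $f\in\mathbb R^N$ satisfies $f_1=0$ and $|f_a-f_b|\le1$ on all edges. The inner maximum is a linear program.

Since $|f|\le N^{3/2}$, the objective has Lipschitz constant $\sqrt2N^{5/2}$ in $t$. It is also at most $\sqrt2N^{3/2}e^{-t/N^2}$, and hence at most $1$ for $t\ge2N^2\ln N$. It therefore suffices to solve the programs on a polynomial grid of times, with $e^{-tL}$ replaced by a Taylor polynomial of polynomial degree.

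## 5. Conclusions

For the nonlinear law of [3] on general fixed graphs, the energy condition approximates the smallest safe ratio $R/\tilde R$ within a factor of order $M^{1/3}$. We have shown that no polynomial time method achieves a smaller exponent unless P = NP. The same ratio is efficiently approximable for the linear law, and on some graphs it is smaller than for the nonlinear law by a factor of order at least $M^{1/3}/\ln M$.

Our construction uses large degrees and a prescribed interaction graph. It leaves open the approximation exponent for graphs of bounded degree, for proximity graphs of the initial positions, and for other nonlinear gains. It also leaves open the complexity of approximating the largest tolerable input bound.

## 6. Appendix

We prove Facts I–V. Let $P(s):=\int_0^sr(a)a\,da$.

**Proof of Fact I.** The function $P(s)-s^2/2$ is convex and nondecreasing. Hence $F(z)-z$ is the gradient of a convex function, which gives the first inequality. The map $F$ is continuous, and for $|z|\ne1$ its Jacobian is symmetric with eigenvalues in $[r(|z|),2r(|z|)]$. This gives the Lipschitz bound.

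**Proof of Fact II.** Each velocity is a nonnegative combination of the vectors pointing to the neighbors. Thus the maximum of any linear functional over the positions is nonincreasing. In particular, solutions exist for all times.

**Proof of Fact III.** Applying Fact I to each common neighbor gives $\frac12\frac d{dt}|x_i-x_j|^2\le-d|x_i-x_j|^2$. Initially, $|x_i-x_j|\le2$.

**Proof of Fact IV.** These are standard estimates for convex gradient flows; see [5]. The system is the gradient flow of $V:=\sum_{\{i,j\}\in\mathcal E}P(|x_i-x_j|)$, so

$$V(x(t))+\int_0^t|\dot x|^2=V(x(0))\le M/2.\tag{6.1}$$

Since $P(s)\ge s^2/2$, the first estimate follows.

By Fact I, any two solutions satisfy $\frac d{dt}|x-\tilde x|^2\le-2|\Delta(x-\tilde x)|^2$. Take $\tilde x=x(\cdot+h)$, integrate, divide by $h^2$ and let $h\to0$. For $t\le t'$, this gives

$$|\dot x(t')|^2+2\int_t^{t'}|\Delta\dot x|^2\le|\dot x(t)|^2.\tag{6.2}$$

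Thus $|\dot x|$ is nonincreasing, and (6.1) gives $t|\dot x(t)|^2\le M/2$. The third estimate now follows from (6.2).

**Proof of Fact V.** Let $x$ be a solution with inputs $|v_i|\le\delta$, and let $\tilde x$ be the solution with zero inputs and the same initial state. Let $\xi$ be $x-\tilde x$ with its mean over the agents removed. By Fact I,

$$\tfrac12\tfrac d{dt}|\xi|^2\le-\lambda_2|\xi|^2+\sqrt N\,\delta\,|\xi|$$

almost everywhere, so $|\xi|\le\sqrt N\delta/\lambda_2$. For $\delta\le1/K$, corresponding edge vectors of $x$ and $\tilde x$ therefore differ by at most

$$\sqrt2\,|\xi|\le\frac{\lambda_2}{\sqrt{2(N-1)\lambda_N}}\le\sqrt{\frac N{2(N-1)}}\le1.$$

This gives $\rho^\delta\le\rho+1$. The inequality $\rho\le\rho^\delta$ is immediate.
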